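# One PD Controller for Many Bipeds: Short-Step Planar Walking with Unknown, Bounded Inertial Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PD tracking law needs no model of the robot, but the references that make it produce stable underactuated walking are computed from one. We ask whether the reference can be made model independent too. We consider planar point-foot bipeds on level ground, with identical legs, known link lengths, and the center of mass of each link on its axis. The masses, mass-center positions and moments of inertia range over an arbitrary compact set of admissible values. We construct one joint-level PD controller under which every robot in the set has an exponentially stable periodic gait. The steps are short and the gains are high, yet the motion respects unilateral contact, any prescribed friction coefficient and any prescribed torque limit. (For legs without knees, mid-step scuffing is ignored.) The result lies outside hybrid zero dynamics theory: a fixed near-upright reference with transversal landing and lift-off is hybrid invariant only for a null set of parameters. Finally, we consider a family of 2-link walkers whose moment of inertia is uncertain by a factor of order $\Theta$. With exact tracking, and legs at most $90^\circ$ apart at foot-strike, their longest common step is of order $\Theta^{-1/2}$.

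## 1 Introduction

PD control is used throughout robotics because it can be implemented without knowing the masses of the machine. For fully actuated manipulators, theory supports this practice: high gains make the tracking error small for any given smooth reference [8]. Walking robots also rely on PD loops [14]. With point feet, however, good tracking does not imply walking. The rotation about the stance foot is unactuated, and the robot may stall or speed up without limit while every joint follows its reference.

The usual remedy is to design the reference so that it creates a hybrid zero dynamics (HZD) with a stable periodic orbit [16, 1]. Kolathaya [9] proved that high-gain PD control keeps the robot near such an orbit, provided that the reference depends weakly on the unactuated coordinates. The feedback in that theorem is model independent. Its hypothesis on the HZD concerns the true masses, a limitation noted in [9]. Existing treatments of model error also start from a nominal gait. They bound the deviation caused by small errors [10], or adapt the tracking loop [12].

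This suggests a question that we have not found in the literature. *Can the whole controller, including the reference and the phase variable, be chosen from bounds on the inertial parameters alone, however loose the bounds are?*

| Work | Feedback | Reference obtained from | Conclusion |
|---|---|---|---|
| [16, 1] | model based | true model | exponential stability |
| [10] | model based | nominal model | boundedness, for small model errors |
| [9] | PD | true model | ultimate boundedness |
| Theorem 1 | PD | link lengths and arbitrary bounds | exponential stability, with short steps |

*Table 1. Stability results for walking. Theorem 1 is for the planar robots of Section 2.*

The answer is yes for planar point-foot bipeds with identical legs and axial mass centers, with any number of links (Theorem 1). There are three obstacles.

1. Hybrid invariance fails for almost all parameters (Proposition 2), so it cannot be used.
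2. The reference must supply energy to every robot. We choose a motion whose gain per step is, to leading order, proportional to the centroidal moment of inertia. Its sign is therefore known in advance.
3. The reference moves with the state, so the PD loop sees an unknown nonsymmetric decoupling matrix. We construct a phase variable that stabilizes this loop for every robot.

The controller takes short steps. Theorem 2 shows, for exactly tracked paths of a family of 2-link walkers, that uncertainty forces this, and it gives the sharp rate.

Several ingredients are borrowed. Freezing the joints before foot-strike, so that the biped lands like McGeer's rimless wheel [11], is the method of Asano and Luo [3]; see [2] for a recent kneed design with known parameters. Perturbing a symmetric gait into a stable one is the method of Razavi et al. [13]. Short-step expansions appear in Garcia et al. [4]. Reduced return maps without hybrid invariance go back to Grizzle, Abba and Plestan [6]; see also [5]. Their expression through angular momentum is as in [16]. These works treat a given robot, whereas here one controller must serve a whole family.

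**Organization.** Section 2 gives the model, and Section 3 constructs the controller. Section 4 states the main results, which are proved in Section 5. Section 6 treats the 2-link walker. The propositions are proved in the appendices.

## 2 Robot walking model

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $\mathbf 1$ for the identity matrix. Units are fixed throughout, and the leg length is 1.

### 2.1 Robot model

The robot is a planar tree of $n$ rigid links joined by $n-1$ actuated revolute joints, without joint limits. It has two legs, each a chain of one or more links ending in a point foot. The legs meet at the hip. There they are hinged to a common link of the upper body, or to each other if there is no upper body. The ground is level.

**Assumption 1.** *The two legs are identical. Each link has an axis containing its joints, its center of mass, and its foot if it has one. In the standing posture all axes are vertical and both legs extend straight down from the hip.*

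Link $j$ has mass $m_j$, mass-center position $c_j$ along its axis, and centroidal moment of inertia $I_j$. These numbers, with the two legs counted once, form the parameter vector $p$. Let $m$ be the total mass. In the standing posture, let $H$ be the height of the center of mass and $J$ the moment of inertia about the feet. The admissible parameters form the open set
$$\Pi=\{p:\ m_j>0,\ I_j>0\text{ for all }j,\ H>0\}.$$
The centroidal moment of inertia $J_c=J-mH^2$ is positive on $\Pi$.

Let $q_i$ be the clockwise rotation of link $i$ from the standing posture. Indices 1 and 2 denote the top links (thighs) of the stance and swing legs. The joint angles are $q^a=B^Tq$, where each entry is the difference of the angles of two adjacent links. Two directions will be used repeatedly:

- the *rigid rotation* $\mathbf r=(1,\dots,1)$, which spans $\ker B^T$;
- the *scissor motion* $\mathbf d$, with entries $1$ on the stance leg, $-1$ on the swing leg and $0$ elsewhere.

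Relative to the stance foot, the center of mass of link $j$ is at $\sum_i a_{ji}(\sin q_i,\cos q_i)$ for a constant vector $a_j$. Put
$$w=\sum_j m_ja_j,\qquad N=\sum_j m_ja_ja_j^T+\operatorname{diag}(I_j)\succ0 .$$
The first moments of mass and the position of the swing foot are
$$(X,Y)=\sum_i w_i(\sin q_i,\cos q_i),\qquad (x_F,h)=\sum_i f_i(\sin q_i,\cos q_i).$$
Here $f_i$ is $\mathbf d_i$ times the length of link $i$, so $f^T\mathbf r=0$ and $f^T\mathbf d=2$.

**Proposition 1.** *For every $p\in\Pi$,*
$$w^T\mathbf r=mH,\qquad w^T\mathbf d=m,\qquad \mathbf r^TN\mathbf r=J,\qquad \mathbf r^TN\mathbf d=mH .$$

**Continuous dynamics.** During a step,
$$D(q)\ddot q+C(q,\dot q)\dot q+G(q)=Bu, \tag{1}$$
where $D_{ij}=N_{ij}\cos(q_i-q_j)$, $C_{ij}=N_{ij}\sin(q_i-q_j)\dot q_j$ and $G_i=-gw_i\sin q_i$. The ground force is $(\ddot X,\ddot Y+mg)$.

**Discrete dynamics.** Foot-strike occurs when $h=0$ and $\dot h<0$. We use the rigid impact model with no slip or rebound [7]. Let $S$ be the permutation that exchanges the legs, $v_F$ the velocity of the striking foot, and $W=\partial(X,Y)/\partial q$. The reset map and the ground impulse $\Lambda$ are given by
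$$q^+=Sq,\qquad D(q^+)(\dot q^+-S\dot q)=W(q^+)^Tv_F,\qquad \Lambda=W(q^+)(\dot q^+-S\dot q)-mv_F. \tag{2}$$
The clockwise angular momentum about the stance foot is $L=\mathbf r^TD\dot q$. Since the impact conserves angular momentum about the striking foot,
$$\dot L=gX,\qquad L^+=L+x_F\dot Y . \tag{3}$$

### 2.2 Gaits and hybrid invariance

A *gait* is a solution that repeats after one step. It is *locally exponentially stable* (LES) if the corresponding fixed point of the Poincaré map is. See [15] for the relation to orbital stability.

**Definition 1.** *A motion is $(\mu,\bar u)$-feasible if:*

1. *$|u|<\bar u$;*
2. *all ground forces and impulses lie in the cone $\{(F_x,F_y):|F_x|<\mu F_y\}$;*
3. *in each step the swing foot lifts off with $\dot h>0$, stays above the ground, and lands with $\dot h<0$.*

A robot with one-link legs necessarily has $h=0$ when the legs pass. For such robots only, we follow the usual convention [4, 6] of ignoring swing-foot contact near mid-step.

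Suppose that a controller confines $q$ to a fixed curve. Hybrid invariance requires (2) to map the tangent at the end of the curve to a multiple of the tangent at its start.

**Proposition 2.** *Fix a strike posture $q$ with all $|q_i|<\pi/4$, a velocity $v$ with $\dot h(q,v)<0$, and a velocity $v^+$ with $\dot h(Sq,v^+)>0$. The set of $p\in\Pi$ for which (2) maps $v$ to a multiple of $v^+$ has Lebesgue measure zero.*

For any such reference, a theorem that assumes an HZD therefore covers only a null set of robots.

**Remark 1.** Some balance condition is necessary for short steps. Consider a gait of period $T$ with nonnegative normal forces and impulses, for a robot with arbitrary mass centers. Then $Y$ is $T$-periodic and $Y+mgt^2/2$ is convex, so $|\dot Y|\le mgT/2$. By (3), the mean of $X/m$ over a step is at most $|x_F|/2$ in absolute value. Hence a robot with gaits arbitrarily close to the standing posture must stand with its center of mass over its feet. Assumption 1 guarantees this for all $p$.

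## 3 PD tracking with unknown parameters

Fix a compact set $\mathbb K\subset\Pi$.

### 3.1 Design constants

Let $M=B^TN^{-1}B\succ0$. The linear form $\mathbf r^TNq/J-(q_1+q_2)/2$ vanishes on $\mathbf r$. So there is a unique $\mathbf c=\mathbf c(p)\in\mathbb R^{n-1}$ with
$$\mathbf c^TB^Tq=\mathbf r^TNq/J-(q_1+q_2)/2\quad\text{for all }q. \tag{4}$$
Choose positive constants $\kappa,\ell,k,\lambda$, in this order, such that for all $p\in\mathbb K$
$$\kappa\le\frac{mH}{2J},\qquad \ell|\mathbf c|^2\le\kappa,\qquad (k\ell\kappa)^2\ge\|M^{-1}\|,\qquad \lambda\ge\frac{32m^2H}{JJ_c}. \tag{5}$$
This is possible by compactness. The remaining design parameter is $\alpha>0$, half the angle between the legs at foot-strike.

### 3.2 Phase variable and reference

The phase variable is
$$\tau=\phi(q)/\alpha,\qquad \phi(q)=\frac{q_1-q_2}{2}+\ell\,\frac{q_1+q_2}{2}.$$
Note that $\phi(\mathbf d)=1$ and $\phi(\mathbf r)=\ell$.

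Let $d_0$ be a smooth odd function that is concave on $[0,\infty)$, equals $(1+\ell\kappa)\tau$ near $0$, and equals $1$ on a neighborhood of $[1,\infty)$. A saturation function with rounded corners will do. Put
$$s_0=(\tau-d_0)/\ell,\qquad \gamma_0=s_0\mathbf r+d_0\mathbf d .$$
Then $0\le d_0'\le1+\ell\kappa$. The function $s_0$ is convex on $[0,1]$, vanishes at both ends and has $s_0'(0)=-\kappa$. Thus $-\kappa\le s_0<0$ on $(0,1)$.

We add two corrections to the odd path $\gamma_0$. The first supplies energy and the second bends the swing knee. Let $\chi_1\ge0$ be smooth with compact support in $(0,1)$ and integral 1. Let $\chi_2$ be smooth with compact support in $(-1,1)$ and equal to 1 near 0.

If the legs have knees, let $l\in(0,1)$ be the thigh length. Let $\mathbf n_0$ have entry $l-1$ on the swing thigh, $l$ on the other swing links and $0$ elsewhere, and put $\mathbf n=\mathbf n_0-\phi(\mathbf n_0)\gamma_0'(0)$. For one-link legs put $\mathbf n=0$. Define
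$$\gamma=\gamma_0+\lambda\alpha^2\chi_1\,(\ell\mathbf d-\mathbf r)+\alpha^3\chi_2\,\mathbf n . \tag{6}$$
Then $\phi(\gamma(\tau))=\tau$. Near $\tau=\pm1$ we have $\gamma=\pm\mathbf d+(\tau\mp1)\mathbf r/\ell$, which is a rigid rotation.

### 3.3 Control law

With $q^a_d(\tau)=\alpha B^T\gamma(\tau)$, the controller is
$$u=-k_p\big(q^a-q^a_d(\tau)\big)-k_d\frac{\mathrm d}{\mathrm dt}\big(q^a-q^a_d(\tau)\big),\qquad k_p=\epsilon^2,\quad k_d=k\epsilon,\quad \epsilon=\alpha^{-2}. \tag{7}$$
This is the PD law of [9], with the same gain parametrization and with $\phi(q)/\ell$ as the unactuated coordinate. It has no feedforward term and does not depend on $p\in\mathbb K$.

## 4 Main results

In Sections 4 and 5, $\alpha$ is sufficiently small. The positive constants $c,C$ and those implied by $O(\cdot)$ are independent of $\alpha$ and of $p\in\mathbb K$. An estimate holds *in $C^1$* if it also holds for first derivatives. We use the scaled variables
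$$\xi=q/\alpha,\qquad \sigma=L/\alpha,\qquad e=B^T(\xi-\gamma(\tau)),\qquad \eta=(\epsilon e,\dot e).$$
The left side of (1), divided by $\alpha$, extends smoothly to $\alpha=0$ in these variables. So does
$$\hat h=\alpha^{-2}h(\alpha\xi)=Q(\xi)+O(\alpha^2|\xi|^4),\qquad Q(\xi)=-\tfrac12\sum_i f_i\xi_i^2 . \tag{8}$$
Along the reference define
$$\iota(\tau)=\mathbf r^TD(\alpha\gamma)\gamma',\qquad A(\tau)=\frac{\partial e}{\partial\xi}D(\alpha\gamma)^{-1}B,\qquad \mathcal A=\begin{bmatrix}0&\mathbf 1\\-A&-kA\end{bmatrix}.$$
The first lemma takes the place of the smallness assumption in [9].

**Lemma 1.** *For $|\tau|\le2$, $p\in\mathbb K$ and all small $\alpha$, we have $\iota\ge c$, and $\mathcal A$ lies in a fixed compact set of Hurwitz matrices.*

Let $E$ be the constant matrix with $B^TE=\mathbf 1$ and $\phi\circ E=0$, so that $\xi=\gamma(\tau)+Ee$. Set
$$\vartheta=\int_0^\tau\iota+\mathbf r^TD(\alpha\gamma(\tau))Ee,\qquad z=(\vartheta,\sigma).$$
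By Lemma 1, $(z,e,\dot e)$ are coordinates for $|\tau|\le2$ and small $e$, and they depend smoothly on $(\alpha,p)$ up to $\alpha=0$. The second term of $\vartheta$ is chosen so that at $e=0$, *for every value of $\dot e$*,
$$\dot z=\psi_0(z):=\big(\sigma,\ g\alpha^{-1}X(\alpha\gamma(\tau))\big). \tag{9}$$
The reduced system (9) conserves $\sigma^2/2-V(\tau)$, where
$$V(\tau)=g\int_{-1}^{\tau}\iota\,\alpha^{-1}X(\alpha\gamma).$$
At $\tau=1$, $\eta=0$, the robot rotates rigidly, with $x_F=2\sin\alpha$ and $X=m\sin\alpha$. So (3) gives $\sigma^+=\delta\sigma$, where
$$\delta=1-\frac{2m\sin^2\alpha}{\mathbf r^TD(\alpha\mathbf d)\mathbf r}=1-\frac{2m\alpha^2}{J}+O(\alpha^4). \tag{10}$$
Define
$$\rho(\sigma)=\sqrt{\delta^2\sigma^2+2V(1)},\qquad \sigma_*=\sqrt{\lambda gJJ_c/2},\qquad \Sigma=[\sigma_*/2,\,2\sigma_*].$$

**Lemma 2.** *For $\sigma\in\Sigma$ and $|\tau|\le1$ we have $\sigma^2+2V(\tau)\ge gm^2H$. Moreover, in $C^1$ on $\Sigma$,*
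$$\rho(\sigma)=\sigma+\frac{2m\alpha^2}{J}\,\frac{\sigma_*^2-\sigma^2}{\sigma}+O(\alpha^3). \tag{11}$$

At $\tau=1$, $e=0$ we have $\hat h=0$ and $\partial_\tau\hat h=-2/\ell+O(\alpha^2)$. Near this point the guard is therefore a smooth graph $\vartheta=\vartheta^-(e)$, on which $(\sigma,\eta)$ are coordinates. Let $\vartheta_0$ be the value of $\vartheta$ at $\tau=-1$, $e=0$.

The contraction in (11) is only of order $\alpha^2=\epsilon^{-1}$. The next lemma shows that the effect of tracking errors on $\sigma$ is smaller.

**Lemma 3.** *There is $r>0$ with the following property. Let $z(0)$ be within $r$ of $\{\vartheta_0\}\times\Sigma$, and let $|\eta(0)|\le\alpha$. The solution $\bar z$ of (9) from $z(0)$ reaches $\tau=1$, with a momentum that we denote by $\bar\rho(z(0))$. The solution of (1), (7) reaches $\vartheta=\vartheta^-(e)$ at a first time $T$, and on $[0,T]$*
$$c\le\dot\tau\le C,\qquad |\eta(t)|\le C\big(|\eta(0)|+\epsilon^{-1}\big). \tag{12}$$
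*In $C^1$ with respect to $(z(0),\eta(0))$,*
$$\sigma(T)=\bar\rho(z(0))+O(\epsilon^{-2}),\qquad \eta(T)=O(\epsilon^{-1}). \tag{13}$$

Consider the set of pre-impact states
$$\mathcal D=\{(\sigma,\eta):\ \sigma\in\Sigma,\ |\eta|\le\alpha^{3/2}\}.$$
Let $\mathcal P=(\mathcal P_\sigma,\mathcal P_\eta)$ be the reset (2) followed by the flow up to time $T$.

**Lemma 4.** *The map $\mathcal P$ is defined on $\mathcal D$, and there*
$$|\mathcal P_\sigma-\rho|+|\partial_\sigma\mathcal P_\sigma-\rho'|=O(\alpha^{7/2}),\qquad |\partial_\eta\mathcal P_\sigma|+|\mathcal P_\eta|+\|\partial_{(\sigma,\eta)}\mathcal P_\eta\|=O(\alpha^2). \tag{14}$$

**Main theorem.**

**Theorem 1.** *Let Assumption 1 hold. Fix the link lengths, a compact set $\mathbb K\subset\Pi$, and $\mu,\bar u>0$. There is $\alpha_0>0$ such that for each $\alpha\in(0,\alpha_0]$, the controller (7) has the following properties for every $p\in\mathbb K$.*

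1. *The closed loop has an LES gait, which attracts every motion starting in $\mathcal D$.*
2. *Every motion starting in $\mathcal D$ is $(\mu,\bar u)$-feasible.*
3. *The gait has step length $2\alpha+O(\alpha^3)$ and pre-impact angular momentum $\alpha\sqrt{\lambda gJJ_c/2}+O(\alpha^2)$. One eigenvalue of its linearized Poincaré map is $1-4m\alpha^2/J+O(\alpha^3)$, and the others are $O(\alpha)$.*

Thus all the robots follow nearly the same path, each at its own speed.

## 5 Proofs of Lemmas 1–4 and Theorem 1

**Proof of Lemma 1.** By continuity and compactness it suffices to treat $\alpha=0$, where $D=N$ and $\gamma=\gamma_0$.

Put $b=B^T\mathbf d$. Its nonzero entries are two entries $\pm1$ at the hip if there is an upper body, and one entry $\pm2$ otherwise. In both cases $|b|\le2$ and $(q_1-q_2)/2=b^TB^Tq/|b|^2$. By (4), every $\xi$ with $\mathbf r^TN\xi=0$ satisfies
$$\phi(\xi)=\nu^TB^T\xi,\qquad \nu:=b/|b|^2-\ell\mathbf c .$$
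The columns of $N^{-1}B$ are such vectors. Hence
$$A=UM,\qquad U=\mathbf 1-d_0'\,b\nu^T .$$

By (4), (5) and Proposition 1, $b^T\mathbf c=mH/J\ge2\kappa$. The largest eigenvalue of the symmetric part of $b\nu^T$ is at most the nonnegative number $(b^T\nu+|b||\nu|)/2$. Using $|b||\nu|\le(1+|b|^2|\nu|^2)/2$, we obtain
$$\tfrac12\big(b^T\nu+|b||\nu|\big)\le1-\ell\,b^T\mathbf c+\tfrac14\ell^2|b|^2|\mathbf c|^2\le1-\ell\kappa .$$
Since $0\le d_0'\le1+\ell\kappa$, it follows that
$$\tfrac12(U+U^T)\succeq\ell^2\kappa^2\mathbf 1. \tag{15}$$
In particular,
$$\iota=Js_0'+mHd_0'=\frac J\ell\,\frac{b^TUb}{|b|^2}\ge J\ell\kappa^2 .$$

Let $a$ be an eigenvalue of $A$. Then $Uy=aM^{-1}y$ for some complex $y\ne0$. Multiplying by $y^*$ and using (15) and (5) gives $k^2\operatorname{Re}a\ge1$. Every eigenvalue $\zeta$ of $\mathcal A$ satisfies $\zeta^2+a(1+k\zeta)=0$ for such an $a$. If $\operatorname{Re}\zeta\ge0$, then
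$$k^2a=1-k\zeta-\frac1{1+k\zeta}$$
has real part less than 1, a contradiction. ∎

**Proof of Lemma 2.** At $\alpha=0$, Proposition 1 gives $V'=gm\,\iota\,(Hs_0+d_0)$. This is odd, so $V$ is even. On $[-1,1]$ the functions $s_0$ and $d_0$ have opposite signs, $|d_0|\le1$, and $H|s_0|\le H\kappa\le1/2$. Hence $|Hs_0+d_0|\le1$. Since $\iota>0$ and $\int_{-1}^0\iota=mH$, we get $|V|\le gm^2H$.

By (5), $\sigma^2\ge4gm^2H$ on $\Sigma$. The first claim follows for small $\alpha$.

Next, replace the coefficients $\lambda\alpha^2$ and $\alpha^3$ in (6) by independent variables $x$ and $y$. Then $V(1)$ becomes a smooth function $v(\alpha,x,y)$. Because $\gamma_0$ and $X$ are odd and $D$ is even, $v(\alpha,0,0)=0$ for every $\alpha$.

For $y=0$ the path is $s\mathbf r+d\mathbf d$, with $s=s_0-x\chi_1$ and $d=\tau-\ell s$. Integrating by parts, with $s(\pm1)=0$ and $d(\pm1)=\pm1$, gives
$$v(0,x,0)=gm\int_{-1}^1(Js'+mHd')(Hs+d)=-gm(J-mH^2)\int_{-1}^1sd'=gmJ_c\,x .$$
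The last step uses $\int sd'=\int s=-x$. Therefore
$$V(1)=gmJ_c\lambda\alpha^2+O(\alpha^3)=2m\sigma_*^2\alpha^2/J+O(\alpha^3).$$
Together with (10), this gives (11). ∎

**Proof of Lemma 3.** By Lemma 2, for small $r$ the solution $\bar z$ reaches $\tau=1$ at a time $\bar T\in[c,C]$. It continues to time $\bar T+t_0$, for a fixed $t_0>0$, with $|\tau|\le3/2$ and $c\le\bar\sigma\le C$. The functions $\bar z$, $\bar T$ and $\bar\rho$ have uniformly bounded derivatives up to order two. We work on $[0,\bar T+t_0]$.

**Normal form.** By (3), $\dot z$ is a smooth function of $(z,e,\dot e)$ that does not involve $u$. By (9), it equals $\psi_0(z)$ whenever $e=0$. Also,
$$\ddot e=F(z,e,\dot e)-\hat A(z,e)(\epsilon^2e+k\epsilon\dot e),$$
where $F$ and $\hat A$ are smooth and $\hat A(z,0)=A$. Expanding in $e$ gives
$$\dot z=\psi_0(z)+\epsilon^{-1}\Psi(z,\eta),\qquad \dot\eta=\epsilon\mathcal A(z)\eta+\Phi(z,\eta),\qquad \Psi(z,0)=0. \tag{16}$$
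All four coefficient functions are uniformly bounded in $C^2$ on the region $|z-\bar z|\le r$, $|\eta|\le1$.

**Bounds on the solution.** Let $P(z)$ solve $\mathcal A^TP+P\mathcal A=-\mathbf 1$. By Lemma 1, $P$, $P^{-1}$ and $\frac{\mathrm d}{\mathrm dt}P(z(t))$ are bounded while the solution stays in the region. Along any linear system $\dot y=(\epsilon\mathcal A(z(t))+O(1))y$, we then have
$$\frac{\mathrm d}{\mathrm dt}\,y^TPy\le-(\epsilon-C)|y|^2 .$$
Its transition matrix from $t'$ to $t\ge t'$ is thus bounded by $C\exp(-c\epsilon(t-t'))$. Variation of constants yields
$$|\eta(t)|\le C\exp(-c\epsilon t)|\eta(0)|+C\epsilon^{-1}.$$
Hence $\int|\eta|\,\mathrm dt=O(\epsilon^{-1})$, and Gronwall's inequality gives $z-\bar z=O(\epsilon^{-2})$. So the solution never leaves the region. Since $\sigma=\iota\dot\tau+O(|\eta|)$, the bounds (12) hold on the whole interval.

**Bounds on its derivatives.** A solution $(\tilde z,\tilde\eta)$ of the variational equation of (16) satisfies
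$$\dot{\tilde z}=\big(\psi_0'(z)+O(|\eta|/\epsilon)\big)\tilde z+O(\epsilon^{-1})\tilde\eta,\qquad \dot{\tilde\eta}=\big(\epsilon\mathcal A+O(1)\big)\tilde\eta+O(1+\epsilon|\eta|)\tilde z .$$
Take initial data of size $O(1)$, and let $\beta(t)=\epsilon^{-1}+\exp(-c\epsilon t/2)$. Variation of constants in the second equation gives
$$|\tilde\eta(t)|\le C\beta(t)\Big(1+\max_{[0,t]}|\tilde z|\Big).$$
Gronwall's inequality in the first equation then gives $\tilde z=O(1)$, so $\tilde\eta=O(\beta)$. The first equation now differs from the variational equation of (9) along $\bar z$ by a forcing term $O(\beta/\epsilon)$. Its integral is $O(\epsilon^{-2})$. Thus $\tilde z$ is within $O(\epsilon^{-2})$ of the corresponding variation of $\bar z$.

The pair $(\dot z,\dot\eta)$ also solves the variational equation. It is $O(1)$ at time $\bar T/4$, since $\eta=O(\epsilon^{-1})$ from then on. Restarting the last argument at that time gives $\dot\eta=O(\epsilon^{-1})$ for $t\ge\bar T/2$. For these $t$, (16) also gives $\dot z-\dot{\bar z}=O(\epsilon^{-2})$. Consequently, for $t\ge\bar T/2$ and in $C^1$ with respect to $(t,z(0),\eta(0))$,
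$$z-\bar z=O(\epsilon^{-2}),\qquad \eta=O(\epsilon^{-1}),\qquad e=O(\epsilon^{-2}). \tag{17}$$

**Time to impact.** The function $\vartheta(t)-\vartheta^-(e(t))$ has derivative $\sigma+O(|\eta|)\ge c$. By (17), it is within $O(\epsilon^{-2})$ of $\bar\vartheta(t)-\vartheta^-(0)$ in $C^1$ for $t\ge\bar T/2$. So it has a unique zero $T$, and the implicit function theorem gives $T=\bar T+O(\epsilon^{-2})$ in $C^1$. Substitution in (17) proves (13). ∎

**Proof of Lemma 4.** On $\mathcal D$ we have $e=O(\alpha^{7/2})$, and
$$\xi=\mathbf d+O(\alpha^{7/2}),\qquad \dot\xi=\omega\mathbf r+E\dot e,\qquad \omega:=\dot\tau/\ell=\sigma/J+O(\alpha^{3/2}). \tag{18}$$
The scaled reset map is smooth up to $\alpha=0$. By (2) and $f^T\mathbf r=0$,
$$\xi^+=S\xi,\qquad \dot\xi^+=S\dot\xi+N^{-1}w\,f^T\dot\xi+O(\alpha^2)=\omega\mathbf r+O(\alpha^{3/2}). \tag{19}$$
Since $S\mathbf r=\mathbf r$, there is a constant matrix $S_a$ with $B^TS=S_aB^T$. Near $\tau=\pm1$ we have $B^T\gamma=\pm B^T\mathbf d$, and $S\mathbf d=-\mathbf d$. Hence, exactly,
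$$e^+=S_ae,\qquad \dot e^+=B^T\dot\xi^+ .$$
It follows that $\eta^+=O(\alpha^{3/2})$ and that $\partial\eta^+/\partial(\sigma,\eta)$ is bounded.

The coordinate $\vartheta^+$ is a smooth function of $e$, equal to $\vartheta_0$ at $e=0$. By (3),
$$\sigma^+-\sigma=-x_F\sum_iw_i\sin(\alpha\xi_i)\,\dot\xi_i .$$
This is $\alpha^2$ times a function that is smooth up to $\alpha=0$, and it equals $(\delta-1)\sigma$ at $\eta=0$. Since $\epsilon^{-1}=\alpha^2$,
$$z^+=(\vartheta_0,\delta\sigma)+\alpha^2Z(\sigma,\eta),\qquad Z(\sigma,0)=0,$$
with $Z$ uniformly bounded in $C^2$. In particular, $Z$ and $\partial_\sigma Z$ are $O(\alpha^{3/2})$ on $\mathcal D$.

Lemma 3 therefore applies to $(z^+,\eta^+)$. As $\bar\rho(\vartheta_0,\delta\sigma)=\rho(\sigma)$, the chain rule and (13) give (14). ∎

**Proof of Theorem 1.**

**Contraction.** By (11) and (14),
$$\partial_\sigma\mathcal P_\sigma=1-\frac{2m\alpha^2}{J}\Big(1+\frac{\sigma_*^2}{\sigma^2}\Big)+O(\alpha^3). \tag{20}$$
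So $\mathcal P_\sigma$ increases with $\sigma$. By (11) and (14), it moves both endpoints of $\Sigma$ strictly inward. Also $|\mathcal P_\eta|\le C\alpha^2<\alpha^{3/2}$. Thus $\mathcal P$ maps the compact convex set $\mathcal D$ into its interior.

In the norm $|\sigma|+\alpha|\eta|$, the Jacobian of $\mathcal P$ has norm at most
$$\max\Big\{|\partial_\sigma\mathcal P_\sigma|+\alpha|\partial_\sigma\mathcal P_\eta|,\ \ \alpha^{-1}|\partial_\eta\mathcal P_\sigma|+\|\partial_\eta\mathcal P_\eta\|\Big\}\le1-\frac{2m\alpha^2}{J}.$$
Here we used $\sigma_*^2/\sigma^2\ge1/4$ for the first entry, while the second is $O(\alpha)$. Hence $\mathcal P$ has a unique fixed point, which is interior and attracts $\mathcal D$ exponentially.

By (11) and (14), the fixed point has $\sigma=\sigma_*+O(\alpha)$. By (18), its step length is $2\alpha+O(\alpha^3)$. Now apply Gershgorin's theorem to the columns of the Jacobian in the coordinates $(\sigma,\alpha\eta)$. One disc has center (20) and radius $O(\alpha^3)$. The others lie within $O(\alpha)$ of zero. This gives claims 1 and 3, once we have checked below that the foot does not land before time $T$.

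**Torques and ground forces.** Consider any step starting in $\mathcal D$. By (12), $\eta=O(\alpha^{3/2})$ throughout. So $u=O(\alpha\epsilon|\eta|)=O(\alpha^{1/2})$. Since $q$ and $\dot q$ are $O(\alpha)$, (1) gives $\ddot q=O(\alpha^{1/2})$. The ground force is therefore $(0,mg)+O(\alpha^{1/2})$.

**Impulses.** By (18) and (19),
$$v_F=(0,-2\omega\alpha^2)+O(\alpha^{5/2}),\qquad \dot q^+-S\dot q=O(\alpha^{5/2}).$$
Hence $\Lambda=(0,2m\omega\alpha^2)+O(\alpha^{5/2})$, with $\omega\ge c$. Conditions 1 and 2 of Definition 1 follow for small $\alpha$.

**Foot clearance.** Direct computation gives
$$Q(s\mathbf r+d\mathbf d+y\mathbf n_0)=-2sd+\tfrac12l(1-l)y^2, \tag{21}$$
where $y$ is absent for one-link legs. Along the step, therefore,
$$\hat h=-2s_0d_0+o(1),\qquad \frac{\mathrm d\hat h}{\mathrm dt}=-2(s_0d_0)'\,\dot\tau+o(1)$$
uniformly as $\alpha\to0$. The function $-2s_0d_0$ is positive for $0<|\tau|<1$ and has simple zeros at $\pm1$. Moreover $\dot\tau\ge c$, and $\hat h$ vanishes at times $0$ and $T$. So lift-off and landing are transversal, and $h>0$ on $(0,T)$ outside any fixed neighborhood of $\tau=0$. This settles the case of one-link legs.

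If the legs have knees, then $\gamma=\tau\gamma_0'(0)+\alpha^3\mathbf n$ on a fixed neighborhood of $\tau=0$. This vector lies in the plane spanned by $\mathbf n_0$ and $\gamma_0'(0)=-\kappa\mathbf r+(1+\ell\kappa)\mathbf d$. By (21), $Q$ is positive definite on that plane. We have $|\gamma|\ge c\alpha^3$, whereas $\xi-\gamma=Ee=O(\alpha^{7/2})$. Thus (8) gives $\hat h\ge c|\gamma|^2>0$ there as well. ∎

## 6 Results for the 2-link walker

We now ask how much step length is lost to uncertainty. Consider 2-link walkers with $m=1$ and the center of mass of each leg at its midpoint. The only unknown is $J\ge1/3$, where $J=1/3$ corresponds to uniform rods. With $q=(s+d,\,s-d)$,
$$L=(J+\sin^2d)\,\dot s+\tfrac12\dot d,\qquad X=\cos s\sin d+\tfrac12\sin s\cos d,\qquad Y=\tfrac12\cos s\cos d-\sin s\sin d .$$

Let $(s,d)(\tau)$, $\tau\in[-1,1]$, be any smooth path from $(0,-\alpha)$ to $(0,\alpha)$, with $0<\alpha\le\pi/4$. Assume $s'(\pm1)>0$, so that lift-off and landing are transversal. If the path is tracked exactly, (3) reduces to $\iota\dot\tau=L$, $\dot L=gX$, $L^+=\delta L$. In unscaled form,
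$$\iota=(J+\sin^2d)s'+\tfrac12d',\qquad \delta=1-2\sin^2\alpha\;\frac{s'+d'/2}{\iota}\bigg|_{\tau=1},\qquad V(\tau)=g\int_{-1}^\tau\iota X .$$
We call the path *walkable* for $J$ if $\iota$ never vanishes and this reduced system has a one-step periodic solution with $\dot\tau>0$. Contact constraints are not imposed in this section.

Put
$$\Gamma_J(d)=\int_0^d\frac{\mathrm dt}{2(J+\sin^2t)}.$$
Then $\iota=(J+\sin^2d)\,(s+\Gamma_J(d))'$, and $s+\Gamma_J(d)$ runs from $-\Gamma_J(\alpha)$ to $\Gamma_J(\alpha)$. So a nonvanishing $\iota$ is positive. The path is thus walkable exactly when $\iota>0$, $\delta>0$, and some $L_->0$ satisfies
$$(1-\delta^2)L_-^2=2V(1),\qquad \delta^2L_-^2+2V(\tau)>0\quad\text{for all }\tau. \tag{22}$$

**Theorem 2.** *For $\Theta\ge2$, let $\alpha^*(\Theta)$ be the supremum of those $\alpha\le\pi/4$ for which one path is walkable for all $J\in[1/3,\Theta]$. There are absolute constants $c,C>0$ such that*
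$$c\,\Theta^{-1/2}\le\alpha^*(\Theta)\le C\,\Theta^{-1/2}.$$
*In contrast, each single $J\ge1/3$ has a walkable path with $\alpha\ge c$. The paths that give these lower bounds have exponentially stable reduced gaits.*

**Proof.** All constants in this proof are absolute.

**Upper bound.** On a common walkable path, both $x=s+\Gamma_{1/3}(d)$ and $y=s+\Gamma_\Theta(d)$ are increasing. Hence $|x|\le3\alpha/2$ and $|y|\le\alpha/(2\Theta)$. Since $\Gamma_{1/3}'-\Gamma_\Theta'\ge3/8-1/4$, we get $|d|\le14\alpha$, and then $|s|\le8\alpha/\Theta$.

Let $\tilde d=\Gamma_{1/3}^{-1}(x)$. It increases from $-\alpha$ to $\alpha$, and $|d-\tilde d|\le8|s|/3$. Take $J=1/3$ for the rest of this part. The function $(J+\sin^2d)X$ is globally Lipschitz in $(s,d)$, so
$$\iota X=(J+\sin^2d)X\,x'=\tfrac12\sin\tilde d\;\tilde d'+O(\alpha/\Theta)\,x'.$$
As $x'>0$, integration gives
$$V(\tau)/g=\tfrac12\big(\cos\alpha-\cos\tilde d\big)+O(\alpha^2/\Theta). \tag{23}$$

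Since $J+\sin^2\alpha<1$ and $s'(1)>0$, we have $s'+d'/2\ge\iota$ at $\tau=1$. So $0<\delta\le1-2\sin^2\alpha$. By (22) and (23),
$$-V(\tau)<\tfrac12L_-^2\le\frac{V(1)}{2\sin^2\alpha}=O(g/\Theta).$$
At the point where $\tilde d=0$, this and (23) give $1-\cos\alpha=O(1/\Theta)$.

**Lower bounds.** Suppose $0<\kappa\le1/(4(J+1))$, and take
$$d=\alpha\tau,\qquad s=\kappa\alpha\varphi(\tau),\qquad \varphi(\tau)=-\tfrac16\tau(1-\tau^2)(2+\tau).$$
On $[-1,1]$ we have $|\varphi|\le1$ and $|\varphi'|\le1$. Also $\varphi'(-1)=1/3$, $\varphi'(1)=1$ and $\int_{-1}^1\varphi=-2/45$. Therefore
$$\alpha/4\le\iota\le3\alpha/4,\qquad 0<1-\delta\le3\alpha^2,\qquad |V|\le3g\alpha^2 .$$
Integration by parts gives
$$\frac{V(1)}{g\alpha}=-\int_{-1}^1\sin s\cos d\,\big(J-\tfrac14+3\sin^2d\big)\,\mathrm d\tau-\frac12\int_{-1}^1(1-\cos s)\sin d\,\big(3\cos^2d-J\big)\,\mathrm d\tau .$$
Hence
$$V(1)/g=\tfrac2{45}\big(J-\tfrac14\big)\kappa\alpha^2+O(J\kappa\alpha^4).$$

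For $\alpha$ below an absolute constant, the first equation of (22) now gives $L_-^2\ge c_1gJ\kappa$. The inequality in (22) then holds whenever $\alpha^2\le c_2J\kappa$, for a small absolute $c_2>0$. The reduced gait is exponentially stable because the return map is affine in $L^2$, with slope $\delta^2<1$.

For the whole family, take $\kappa=1/(4(\Theta+1))$, so that $J\kappa\ge1/(12(\Theta+1))$. For a single robot, take $\kappa=1/(4(J+1))$, so that $J\kappa\ge1/16$. ∎

In particular, no path of this kind is walkable for all $J\ge1/3$, so some bound on the parameters is needed.

## 7 Conclusions

For planar point-foot bipeds with identical legs and axial mass centers, link lengths and arbitrary bounds on the inertial parameters suffice to design a stable walking controller. The controller is a joint-level PD loop around a smoothed saturation function. The symmetry of the legs fixes the sign of the energy input, and the phase variable stabilizes the tracking error for the whole family.

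Theorem 1 is asymptotic, and we have not estimated $\alpha_0$. The proportional gain grows like $\alpha^{-4}$, convergence takes on the order of $\alpha^{-2}$ steps, and the certified mid-step clearance is very small. Theorem 2 shows that, for exactly tracked 2-link paths, a loss of step length cannot be avoided. We do not know how far the other costs can be reduced, or whether a corresponding result holds in three dimensions.

## Appendix A. Proof of Proposition 1

Let $\bar j$ be the partner of link $j$ in the other leg, with $\bar j=j$ in the upper body. The position of link $j$ relative to the swing foot has coefficient vector $a_j-f$. Since the legs are identical, $a_j-f=Sa_{\bar j}$. Pairing with $\mathbf r$ and $\mathbf d$ gives
$$a_j^T\mathbf r=a_{\bar j}^T\mathbf r=:y_j,\qquad a_j^T\mathbf d+a_{\bar j}^T\mathbf d=2 .$$
Here $y_j$ is the standing height of the center of mass of link $j$. So $w^T\mathbf r=\sum m_jy_j=mH$ and $\mathbf r^TN\mathbf r=\sum(m_jy_j^2+I_j)=J$. Averaging each term with its partner, and using $\sum I_j\mathbf d_j=0$, gives $w^T\mathbf d=m$ and $\mathbf r^TN\mathbf d=\sum m_jy_j=mH$. ∎

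## Appendix B. Proof of Proposition 2

Label the links as they are after the impact, and put $o_i=(\cos q_i^+,-\sin q_i^+)$. The angle condition gives $o_i\cdot o_j>0$ for all $i,j$. Define
$$x(p)=D(q^+)v^+,\qquad y(p)=D(q^+)Sv+W(q^+)^Tv_F .$$
Paired with a virtual velocity that fixes the new stance foot, these vectors give its kinetic-energy inner products with the motion $v^+$ and with the pre-impact motion.

Both vectors are linear in the moments $(m_j,\,m_jc_j,\,m_jc_j^2+I_j)$, which are smooth coordinates on $\Pi$. We regard $p$ as the vector of these moments. By (2), invariance implies $x(p)\wedge y(p)=0$. If this polynomial identity holds on a set of positive measure, it holds for all values of the moments, including degenerate ones. We test it on three mass distributions.

*Point masses at the feet.* For this distribution $p_F$ we have $y(p_F)=0$, because one foot was at rest and the other has zero virtual velocity. Let $v_F^+\ne0$ be the velocity of the trailing foot under $v^+$. For unit masses,
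$$x(p_F)_i=f_i\,o_i\cdot v_F^+,\qquad x(p_F)^Tv^+=|v_F^+|^2>0 .$$
Polarizing the identity gives $x(p_F)\wedge y(p)=0$ for all $p$. Thus every $y(p)$ lies on the line spanned by $x(p_F)$.

*Pure rotational inertia on a link and its partner.* Now $y$ is the restriction of $Sv$ to those links. Different pairs have disjoint supports, so $Sv$ is supported on one pair $\{j,\bar j\}$ and spans the line. Since $v_F\ne0$, this is a pair of leg links. Let $j$ be the one in the new stance leg.

*A point mass at the hip.* Now $y_{\bar j}=0$, while $y_j$ is a nonzero multiple of $(o_j\cdot o_{\bar j})(Sv)_{\bar j}$. As $y$ is parallel to $Sv$, this forces $(Sv)_{\bar j}=0$. So the line is the $j$th coordinate axis.

Since $y(p)\ne0$ on a dense set, every $x(p)$ also lies on this axis. Unit rotational inertias and zero masses give $x=v^+$. So $v^+$ rotates link $j$ alone, and $v_F^+$ is a nonzero multiple of $o_j$. But then $x(p_F)_{\bar j}=f_{\bar j}\,o_{\bar j}\cdot v_F^+\ne0$, a contradiction. ∎
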